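\documentclass{ifacconf}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\begin{frontmatter}

\title{Sliding Mode Control of an Uncertain Parabolic--Elliptic System: The Sharp Robustness Exponent for One Boundary Input, and the Effect of a Second}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how accurately a one-dimensional parabolic--elliptic system must be known for robust boundary stabilization. The nominal plant has constant coefficients, simple spectrum and a large anti-damping $\mu$. With one input, the tolerable model error is $\exp(-c_*\sqrt\mu+O(\log\mu))$, where $c_*=\frac{2\sqrt2}{\pi}\log(1+\sqrt2)$. A relay on a fixed sliding surface attains this margin. Beyond it, two plants with different constant couplings from a bounded range share no stable linear sliding surface. If the coupling drifts in time, no causal controller keeps the state uniformly bounded. When the coupling is nonzero, even if it is known exactly, the same limit holds for a drift of the reaction coefficient along any nonconstant cosine polynomial. A second input, acting on the elliptic equation, removes the limit. One fixed law then stabilizes, at any prescribed rate, all plants whose four coefficients are measurable in time and lie in a given, arbitrarily large, bounded set of analytic functions of space. Both designs are well posed, reject bounded matched perturbations and reach the surface in finite time.
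\end{abstract}
\end{frontmatter}

\section{Introduction}
Parabolic--elliptic systems describe a diffusing quantity coupled to a field that adjusts instantly, as in battery and chemotaxis models. Eliminating the field leaves a heat equation with a Fredholm integral term. Backstepping handles such terms with two boundary inputs \citep{KS}, or with one under conditions on the coefficients \citep{AM}. These designs are computed from the model.

Sliding mode control rejects perturbations that enter with the input \citep{Dra}. For boundary control systems, \citet{BMP} take as sliding variable the product of the state with an adjoint eigenfunction, which again requires the model. \citet{LL} proposed to use a fixed test function instead for the parabolic--elliptic system, so as to bypass the Fredholm term. They assume that a state-dependent remainder is bounded and that the damping dominates the coupling, in which case the uncontrolled plant is already stable. Their proposal raises a basic question: for an unstable plant, how much of the model can a fixed sliding surface ignore?

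In finite dimension, suitable triangular uncertainty of any size can be dominated by one state feedback \citep{Wei}. For gain or unstructured uncertainty, unstable poles limit robustness through interpolation constraints \citep{KT,Glo}. For parabolic equations, \citet{KK} proved that boundary feedback cannot make the gain from an arbitrary distributed input arbitrarily small. These results do not give the margin for one real coefficient when the whole state is measured. Time-varying reaction coefficients are usually assumed to be measured \citep{KEK}. For stochastic heat equations with one control, spatial analyticity of the noise coefficient gives null controllability \citep{LW}, while smoothness does not \citep{HL}.

The contributions are as follows. The first three concern one input, a nominal plant with constant coefficients and simple spectrum, and large anti-damping $\mu$.
\begin{enumerate}
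\item Two plants with constant couplings in a bounded range share a stable linear sliding surface only if the couplings agree to within $\mu^Ce^{-c_*\sqrt\mu}$.
\item For a time-varying error, the same limit applies to every causal controller that gives a uniform bound on the state. If the coupling is nonzero, it also applies to a purely local error such as $\theta(t)\cos(\pi x)u$. Without coupling, that error can be tolerated at any size.
\item A relay on a fixed surface attains the exponent $c_*$.
\item With a second input, one fixed law handles all time-varying coefficients in any given bounded set of spatially analytic functions.
\end{enumerate}
The impossibility proofs test the state against approximations of a flat output in the sense of \citet{LMR}. These are built from canonical products, as in the moment method \citep{FR}. The third item adapts the classical Gramian feedback \citep{Urq}. The fourth borrows from \citet{KS} the use of a second input to give the coupling a Volterra form.

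\section{Problem Statement}
On $0<x<1$, consider
\begin{equation}\label{sys}
\begin{gathered}
u_t=u_{xx}-\rho u+\alpha v,\qquad 0=v_{xx}-\gamma v+\beta u,\\
u_x(0,t)=v_x(0,t)=0,\\
u_x(1,t)=\omega(t)+d(t),\qquad v_x(1,t)=\nu(t),
\end{gathered}
\end{equation}
with $u(0)\in L^2(0,1)$ and $d\in L^\infty(0,\infty)$. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the product and norm of $L^2(0,1)$, and $H^2_N=\{p\in H^2:p'(0)=p'(1)=0\}$. Solutions are weak solutions in $L^2_{\rm loc}(H^1)\cap H^1_{\rm loc}((H^1)^*)$.

As in \citet{LL}, the control law has the form
\begin{equation}\label{law}
\omega\in-ks-K\operatorname{Sign}(s),\qquad s=\ip\psi u,
\end{equation}
with $\operatorname{Sign}(0)=[-1,1]$. We say that $(\psi,k)$ \emph{stabilizes a family of plants at rate $\delta>0$} if there is $C$ such that, for every plant in the family, every $u(0)$ and every $K>\|d\|_\infty$:
\begin{itemize}
\item the closed loop has exactly one solution;
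\item $\|u(t)\|\le Ce^{-\delta t}\|u(0)\|^{1/9}(\|u(0)\|+K)^{8/9}$;
\item $s(t)=0$ for $t\ge C+\delta^{-1}\log\frac{\|u(0)\|+K}{K-\|d\|_\infty}$.
\end{itemize}

The \emph{one-input system} has $\nu=0$ and constant coefficients with $\gamma>0$. Put $\mu=-\rho$ and $\kappa=\alpha\beta$. With Neumann conditions, let $\mathcal K=(\gamma-\partial_{xx})^{-1}$ and $A=\partial_{xx}+\kappa\mathcal K$. Allowing a strongly measurable model error $\Delta(t)\in\mathcal L(L^2)$ gives
\begin{equation}\label{one}
\begin{gathered}
u_t=u_{xx}+\kappa\mathcal Ku+\mu u+\Delta(t)u,\\
u_x(0,t)=0,\qquad u_x(1,t)=\omega(t)+d(t).
\end{gathered}
\end{equation}
The eigenvalues of $A$ are
\[
\lambda_n=\gamma-h_n+\kappa/h_n,\qquad h_n=\gamma+n^2\pi^2,\quad n\ge0 .
\]
For the one-input system we assume:

\textbf{(H)} The $\lambda_n$ are distinct, that is, $\kappa\ne-h_nh_m$ for $n\ne m$.

This holds whenever $\kappa\ge0$. If it fails, one mode is uncontrollable and the plant is not stabilizable for large $\mu$. Finally, set
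\[
c_*=\frac{2\sqrt2}{\pi}\log(1+\sqrt2)=0.7935\ldots
\]

\section{Main results}
\subsection{Robust Stabilization}
The first result involves only two time-invariant plants.

\begin{theorem}\label{T1}
Fix $\gamma>0$, $\kappa$ satisfying (H), and $R>0$. There is $C$ with the following property. Let $\mu\ge C$ and
\[
\mu^Ce^{-c_*\sqrt\mu}\le|\tilde\kappa-\kappa|\le R .
\]
Consider the two plants \eqref{one} with $\Delta=0$, $d=0$ and couplings $\kappa$, $\tilde\kappa$. For every $\psi\in L^2$, one of them has an exponentially growing motion on the surface $s=0$. For that plant, the origin is unstable under \eqref{law} for all $k\in\mathbb R$ and $K>0$. Likewise, every linear feedback $\omega=-\ip\psi u$ leaves one of the two plants unstable.
\end{theorem}

An adaptive controller might identify a constant coupling. We therefore consider next the time-varying error
\begin{equation}\label{err}
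\Delta(t)=\theta(t)T,\qquad Tu=q(x)u+\sigma\mathcal Ku .
\end{equation}
Here $\theta$ is measurable, $\sigma\in\mathbb R$, and $q$ is a \emph{cosine polynomial}, that is, a finite real combination of the $\cos(n\pi x)$. For a given initial state, a \emph{causal controller} is any map $\theta\mapsto\omega\in L^2_{\rm loc}[0,\infty)$ such that $\omega|_{[0,t]}$ depends only on $\theta|_{[0,t]}$. This includes all well-posed deterministic nonlinear, dynamic and adaptive feedbacks, even those that measure $\theta$.

\begin{theorem}\label{T2}
Fix $\gamma>0$, $\kappa$ satisfying (H), and $T$ as in \eqref{err}. Assume that either

i) $\sigma\ne0$; or

ii) $\sigma=0$, $\kappa\ne0$ and $q$ is not constant.

There is $C$ such that, for $\mu\ge C$, $\varepsilon\ge\mu^Ce^{-c_*\sqrt\mu}$, $d=0$ and $u(0)\equiv1$, every causal controller for \eqref{one} gives
\[
\sup_{\|\theta\|_\infty\le\varepsilon}\ \sup_{t\ge0}\|u(t)\|=\infty .
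\]
\end{theorem}

The exponent in both theorems is sharp.

\begin{theorem}\label{T3}
Fix $\gamma>0$ and $\kappa$ satisfying (H). There is $C$ such that, for each $\mu\ge C$, some $\psi\in H^1$ and $k>0$ stabilize at rate $1$ all plants \eqref{one} with $\sup_t\|\Delta(t)\|\le\mu^{-C}e^{-c_*\sqrt\mu}$.
\end{theorem}

Now let the second input act. For $R\ge1$, let $\mathcal A_R$ be the set of real measurable functions $c(x,t)$ such that each $c(\cdot,t)$ extends holomorphically to $\{w\in\mathbb C:\operatorname{dist}(w,[0,1])<1/R\}$ with $|c|\le R$.

\begin{theorem}\label{T4}
For every $R\ge1$ and $\delta>0$ there are $\psi\in H^1$ and $k,k_2>0$ such that \eqref{law}, together with
\[
\nu(t)=-k_2v(0,t),
\]
stabilizes at rate $\delta$ all plants \eqref{sys} with $\rho,\alpha,\beta,\gamma\in\mathcal A_R$. Moreover, $\|v(t)\|_{H^2}\le C\|u(t)\|$.
\end{theorem}

\begin{remark}
When $\alpha=0$, the second input has no effect on $u$. So for the error $\theta(t)q(x)u$, with $q$ a nonconstant cosine polynomial, the one-input margin is infinite at $\kappa=0$. For every $\kappa\ne0$ satisfying (H), it is $\exp(-c_*\sqrt\mu+O(\log\mu))$.
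\end{remark}

\begin{remark}
Multiplying $u$ and $\omega$ by $e^{\delta t}$ replaces $\mu$ by $\mu+\delta$. Theorems \ref{T1} and \ref{T2} therefore also limit the decay rate that can be guaranteed when $\rho$ is fixed.
\end{remark}

\subsection{Well-posedness}
Both designs rest on the following criterion. It gives uniqueness as well as existence, and needs no a priori bound on the remainder in the equation for $s$. Let $B\in(H^1)^*$ be evaluation at $x=1$.

\begin{proposition}\label{P}
Let $\mathcal P\subset\mathcal L(L^2)$ be bounded. Let $Q:H^1\to(H^1)^*$ be bounded, symmetric and coercive, and let it map $H^2_N$ isomorphically onto $L^2$. Suppose that, for some $c,\delta>0$,
\begin{equation}\label{cert}
\ip{Qp}{p''+P^*p+9\delta p}\le-c\|p\|_{H^2}^2
\end{equation}
for all $P\in\mathcal P$ and all $p\in H^2_N$ with $p(1)=0$. Then $\psi=Q^{-1}B$ satisfies $\psi(1)>0$. For large $k$, the pair $(\psi,k)$ stabilizes at rate $\delta$ all plants $u_t=u_{xx}+P(t)u$ with the boundary conditions of \eqref{one} and strongly measurable $P(t)\in\mathcal P$.
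\end{proposition}

\section{Proofs of the main results}
\subsection{Spectral preliminaries}
In the proofs of Theorems \ref{T1}--\ref{T3}, the constants $C,c>0$ do not depend on $\mu$, on the integer $N$ below, or on the controller.

For a state $u$, put $u_n=\int_0^1u\cos(n\pi(1-x))\,dx$. Then
\[
\dot u_n=(\mu+\lambda_n)u_n+\omega+d+(\Delta u)_n .
\]
A weight is expanded as $p=\sum p_n\cos(n\pi(1-x))$. Thus $\ip pu=\sum p_nu_n$ and $\|p\|^2\asymp\sum p_n^2$, and $p(1)=\sum p_n$ for $p\in H^1$. Define
\[
G_p(\lambda)=\sum_n\frac{p_n}{\lambda-\lambda_n},\qquad
D(\lambda)=\prod_{n\ge0}\frac{\lambda-\lambda_n}{h_n}.
\]
The function $D$ is entire of order $1/2$. For $\kappa=0$ it is a constant multiple of $\sqrt\lambda\sinh\sqrt\lambda$, which we call $D_0$. Since $\lambda_n-\lambda_m=(h_m-h_n)(1+\kappa/(h_nh_m))$,
\begin{equation}\label{Dp}
D'(\lambda_n)=D_0'(-n^2\pi^2)\prod_{m\ne n}\Big(1+\frac\kappa{h_nh_m}\Big).
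\end{equation}
Under (H), this gives $|D'(\lambda_n)|\asymp1$. For large $|\lambda|$, let $h(\lambda)\sim-\lambda$ be the holomorphic root of $\gamma-h+\kappa/h=\lambda$. Then $h(\lambda_n)=h_n$ for large $n$.

For a large integer $N$, put $a=\pi^2(N+\frac12)^2$ and $\Gamma=\{\re\lambda=-a\}$. Then $\lambda_n>-a$ exactly when $n\le N$, and $|\lambda_n+a|\ge N$ for all $n$. Fix $\lambda_*>\max(0,\sup_n\lambda_n)$ and set
\[
U(\lambda)=\prod_{n\le N}\frac{\lambda+2a+\lambda_n}{\lambda-\lambda_n},\qquad
b=\frac1{D(\lambda_*)U(\lambda_*)} .
\]
Note that $|U|=1$ on $\Gamma$.

\begin{lemma}\label{L1}
As $N\to\infty$, $\log b=-c_*\sqrt a+O(\log N)$ and $bDU\to1$ locally uniformly. Moreover, $|\operatorname{Res}_{\lambda_n}(bU)|\le Ce^{-cn^2/N}$ for $n\le N$.
\end{lemma}
\begin{proof}
Comparing a monotone sum with its integral,
\begin{align*}
\log U(\lambda_*)&=\sum_{n=1}^N\log\frac{2a-\pi^2n^2}{\pi^2n^2}+O(\log N)\\
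&=\frac{\sqrt a}\pi\int_0^1\log\frac{2-x^2}{x^2}\,dx+O(\log N).
\end{align*}
The integral equals $2\sqrt2\log(1+\sqrt2)$.

The function $V=bDU$ is entire of order $1/2$, and $V(\lambda_*)=1$. Its zeros $\zeta$ are $-2a-\lambda_n$ for $n\le N$ and $\lambda_n$ for $n>N$. All are smaller than $-a$. Hence $V'/V=\sum(\lambda-\zeta)^{-1}$ is $O(1/N)$ on bounded sets, so $V\to1$. On $(-a,\lambda_*]$ we have $V'/V\ge(N+1)/(2a+2\lambda_*)\ge c/N$. Therefore $0<V(\lambda_n)\le Ce^{-cn^2/N}$. The residue is $V(\lambda_n)/D'(\lambda_n)$.
\end{proof}

Below, $N$ is always chosen with $|a-\mu|=O(N)$. Then $\log b=-c_*\sqrt\mu+O(\log\mu)$.

For a fixed integer $j\ge0$ and large $N$, define a cosine polynomial $\phi=\phi^{j,N}$ of degree at most $N$ by
\[
G_\phi(\lambda)=b\,\lambda^jU(\lambda)\prod_{n=0}^{2j+7}\frac{2a}{\lambda+2a+\lambda_n}.
\]
The last product only cancels zeros of $U$, and $G_\phi=O(|\lambda|^{-j-8})$ at infinity. By Lemma \ref{L1}, $DG_\phi\to\lambda^j$ locally uniformly. With constants depending on $j$,
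\begin{equation}\label{phi}
\begin{gathered}
|\phi_n|\le C(1+n)^{2j}e^{-cn^2/N},\\
|G_\phi(\lambda)|\le bN^C|\lambda|^{-j-8}\quad\text{on }\Gamma .
\end{gathered}
\end{equation}

\begin{lemma}\label{L2}
Fix $R_0>\lambda_*$ with no $\lambda_n$ on the circle $|\lambda|=R_0$. Along a sequence $N\to\infty$, let $f^N$ be holomorphic on $\{|\lambda|\ge R_0,\ \re\lambda\ge-a\}$, with $|f^N|\le N^C|\lambda|^{j+6}$. Let $f^N_n$, $n\le N$, be numbers equal to $f^N(\lambda_n)$ when $|\lambda_n|>R_0$. Suppose that $f^N\to f$ uniformly on the circle, and that $f_n^N\to f_n$ when $|\lambda_n|<R_0$.

a) The sum $\sum_n\phi_n^{j,N}f^N_n$ has a finite limit.

b) Suppose that the hypotheses hold for every $j\ge0$ and that all these limits vanish. If $f$ is holomorphic of polynomial growth on $|\lambda|\ge R_0$, then $f$ is a polynomial.
\end{lemma}
\begin{proof}
Apply the residue theorem to $G_\phi f^N$ to the right of $\Gamma$ and outside the circle. By \eqref{phi}, the integral over $\Gamma$ is $O(bN^C)$ and tends to zero. So the sum converges to
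\[
\frac1{2\pi i}\oint_{|\lambda|=R_0}\lambda^j\Big[\sum_{|\lambda_n|<R_0}\frac{f_n}{D'(\lambda_n)(\lambda-\lambda_n)}-\frac fD\Big]d\lambda .
\]
If this vanishes for all $j$, the bracket has no negative Laurent coefficients and extends holomorphically to the disc. Multiplying by $D$ shows that $f$ is entire. Liouville's theorem gives b).
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
\textit{Characteristic functions.} Treat both cases through the constraint $\iota\omega+s=0$, with $\iota\in\{0,1\}$. Put $F=D\,(\iota+G_\psi)$. This is a real entire function of order at most $1/2$, because
\[
\Big|\frac{D(\lambda)}{\lambda-\lambda_n}\Big|\le\frac1{h_n}\prod_m\Big(1+\frac{|\lambda|+C}{h_m}\Big).
\]
Tildes denote the same objects for $\tilde\kappa$. If $F(\lambda)=0$, then
\[
u_n=e^{(\lambda+\mu)t}\frac{D(\lambda)}{\lambda-\lambda_n},\qquad \omega=e^{(\lambda+\mu)t}D(\lambda)
\]
is a nonzero solution obeying the constraint. The same holds for $\tilde F$; at a double eigenvalue, use an eigenfunction orthogonal to $\psi$ and $\omega=0$.

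If $\re\lambda>-\mu$, the real or imaginary part of this solution grows exponentially. For $\iota=0$, its small multiples solve \eqref{law} as long as $|\omega|\le K$, so the origin is unstable. It therefore suffices to show that $F\tilde F$ has a zero with $\re\lambda>-\mu$.

Suppose this fails for every choice of $C$. We obtain a sequence of data with $\mu\to\infty$ for which $F\tilde F$ has no such zero. Let $N$ be the largest integer with $a+2\le\mu$, and put $\epsilon=\tilde\kappa-\kappa$. Then $bN^C/|\epsilon|\to0$ for every fixed $C$. We may assume $\tilde\kappa\to\kappa_\infty$.

\textit{Bounds for the logarithms.} Let $L$ and $\tilde L$ be the holomorphic extensions of $\log|F|$ and $\log|\tilde F|$ from $(-\mu,\infty)$ to $\re\lambda>-\mu$. By Hadamard's theorem, $L'=\sum(\lambda-\zeta)^{-1}$, summed over the zeros of $F$. Hence $\re L'\ge0$, and Schwarz's lemma gives
\[
|L'(\lambda)-L'(0)|\le\frac{2|\varsigma|}{1-|\varsigma|}L'(0),\qquad\varsigma=\frac\lambda{\lambda+2\mu}.
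\]
Put $\tau=1+L'(0)+\tilde L'(0)$. Then
\begin{equation}\label{herg}
\begin{aligned}
&L'=L'(0)(1+O(1/\mu))&&\text{on bounded sets},\\
&|L'|\le C\tau(\mu+|\lambda|)^2&&\text{for }\re\lambda\ge-a-1,
\end{aligned}
\end{equation}
and the same holds for $\tilde L$.

\textit{Interpolation.} For $n\le N$ we have $F(\lambda_n)=\psi_nD'(\lambda_n)$ and $\tilde F(\tilde\lambda_n)=\psi_n\tilde D'(\tilde\lambda_n)$, where $\tilde\lambda_n=\lambda_n+\epsilon/h_n$. Eliminating $\psi_n$ and using \eqref{Dp},
\begin{equation}\label{interp}
\tilde L(\tilde\lambda_n)-L(\lambda_n)=\sum_{m\ne n}\log\Big|\frac{h_nh_m+\tilde\kappa}{h_nh_m+\kappa}\Big| .
\end{equation}
For $n$ beyond a fixed index, the right side is $J_{\tilde\kappa}(h_n)-J_\kappa(h_n)$, where
\begin{gather*}
J_\kappa(h)=\sum_{i\ge1}\frac{(-1)^{i-1}}i\kappa^i\big(S_ih^{-i}-h^{-2i}\big),\\
S_i=\sum_mh_m^{-i}>0 .
\end{gather*}
Subtracting \eqref{interp} at two fixed large indices and using \eqref{herg} gives
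\begin{equation}\label{tau}
\tau\le C(1+\tilde L'(0)).
\end{equation}

Let $H=\tilde L-L$. At one fixed large index, \eqref{interp} gives $H(\lambda_n)=O(\tau)$. By \eqref{herg}, $H=O(\tau)$ on bounded sets and $|H|\le C\tau(\mu+|\lambda|)^3$ for $\re\lambda\ge-a$. Put $f^N_n=H(\lambda_n)/(\epsilon\tau)$. The residue theorem and \eqref{phi} give, for every $j$,
\begin{equation}\label{zero}
\Big|\sum_n\phi_nf^N_n\Big|=\frac{\big|\int_\Gamma G_\phi H\,d\lambda\big|}{2\pi|\epsilon|\tau}\le\frac{bN^C}{|\epsilon|}\to0 .
\end{equation}

\textit{Passage to the limit.} Fix $R_0$ large. By \eqref{interp}, $f^N_n=f^N(\lambda_n)$ for $|\lambda_n|>R_0$, where, with $h=h(\lambda)$,
\[
f^N(\lambda)=\frac{J_{\tilde\kappa}(h)-J_\kappa(h)-\tilde L(\lambda+\epsilon/h)+\tilde L(\lambda)}{\epsilon\tau}.
\]
By \eqref{herg}, $|f^N|\le N^C|\lambda|^2$. The finitely many remaining $f^N_n$ are bounded. If $\kappa_\infty=\kappa$, this follows from \eqref{interp} and (H). Otherwise it follows from $H=O(\tau)$.

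Pass to a subsequence along which these numbers converge, $1/\tau\to\beta_0$ and $\tilde L'(0)/\tau\to\beta_1$. By \eqref{tau}, $(\beta_0,\beta_1)\ne(0,0)$. On the circle, $f^N$ tends to
\[
f=\beta_0\frac{J_{\kappa_\infty}(h)-J_\kappa(h)}{\kappa_\infty-\kappa}-\frac{\beta_1}h,
\]
where the quotient means $\partial_\kappa J_\kappa$ if $\kappa_\infty=\kappa$. By \eqref{zero} and Lemma \ref{L2}, $f$ is a polynomial in $\lambda$. It vanishes at infinity, so $f=0$. In particular $\beta_0\ne0$.

The coefficient of $h^{-3}$ in $f$ is $\beta_0S_3(\kappa^2+\kappa\kappa_\infty+\kappa_\infty^2)/3$. It vanishes only if $\kappa=\kappa_\infty=0$. In that case the coefficient of $h^{-2}$ is $-\beta_0\ne0$. This is a contradiction. \hfill\rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{T2}}
The idea is that a bounded trajectory must keep $\ip\phi u$ exponentially small. The error feeds $\ip{T\phi}u$ into it, and the controller cannot keep this second quantity small.

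Suppose that a causal controller gives a uniform bound. Such a controller then exists for smaller $\varepsilon$ and, by exponential rescaling, for smaller $\mu$. So it suffices to find a contradiction for
\[
\mu=a+1,\qquad\varepsilon=bN^{C_1}\le1,
\]
with $N$ large and $C_1$ fixed in Step 3.

\textit{Step 1: choice of weights.} For a cosine polynomial $p$, put $m_i(p)=\sum p_n\lambda_n^i$. Then $G_p=\sum_im_i(p)\lambda^{-i-1}$ near infinity. If $m_0(p)=0$, the input drops out:
\begin{equation}\label{ode}
\tfrac d{dt}\ip pu=\ip{(A+\mu)p}u+\theta\ip{Tp}u .
\end{equation}
Write $q=\sum_{l\in\mathbb Z}\hat q_l\cos(l\pi(1-x))$ with $\hat q_{-l}=\hat q_l$. Then $T$ acts on coefficients by a bounded banded matrix, and
\[
m_i(Tp)=\sum_np_nf_n^{(i)},\qquad f^{(i)}_n=\sum_l\hat q_l\lambda_{|n-l|}^i+\frac{\sigma\lambda_n^i}{h_n}.
\]
Each $f_n^{(i)}$ is an even rational function of $n$, hence a rational function of $h_n$. For large $n$ it therefore equals $f^{(i)}(\lambda_n)$, where $f^{(i)}$ is holomorphic and $O(|\lambda|^i)$ for large $|\lambda|$.

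In case i), set $r=1$. Here $f^{(0)}=q(1)+\sigma/h$ is not a polynomial in $\lambda$.

In case ii), set $r=2$. Here $f_n^{(0)}=q(1)$ and
\[
f^{(1)}_n=q(1)\lambda_n+q''(1)+\kappa\sum_l\hat q_l\Big(\frac1{h_{|n-l|}}-\frac1{h_n}\Big).
\]
The last sum tends to zero. It is not identically zero, since as a function of $n$ it has a pole at $l+i\sqrt\gamma/\pi$ for each $l\ne0$ with $\hat q_l\ne0$. As $\kappa\ne0$, $f^{(1)}$ is not a polynomial.

In both cases Lemma \ref{L2} provides $j$ such that $m_{r-1}(T\phi^{j,N})$ has a nonzero limit. Fix this $j$ and put $z=T\phi/m_{r-1}(T\phi)$. By Lemma \ref{L2} and \eqref{phi},
\begin{equation}\label{z}
\begin{gathered}
|m_i(z)|\le C\quad(i\le j+6),\\
|z_n|\le C(1+n)^{2j}e^{-cn^2/N}.
\end{gathered}
\end{equation}

Let $\mathcal N$ be the space of cosine polynomials with $m_i(p)=0$ for $i<r$. Give it the norm $|p|=\sum(1+n)^{2r+2}|p_n|$. It contains $\phi$ and $A\phi$. In case ii) we have $m_0(Tp)=q(1)m_0(p)$. So in both cases, for $p\in\mathcal N$,
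\begin{equation}\label{split}
Tp=m_{r-1}(Tp)\,z+p^\flat,\quad p^\flat\in\mathcal N,\quad|p^\flat|\le N^C|p|,
\end{equation}
and $|m_{r-1}(Tp)|\le C|p|$.

Put $\Pi(\lambda)=\prod_{n\le r}(\lambda-\lambda_n)$. Define $y$ and $w^n$, $n>r$, by
\[
G_y=1/\Pi,\qquad G_{w^n}=1/((\lambda-\lambda_n)\Pi).
\]
These weights lie in $\mathcal N$ and do not depend on $N$. They satisfy $|w^n|\le C$, $(A-\lambda_n)w^n=y$, $m_r(y)=1$ and $m_r(w^n)=0$. Every element of $\mathcal N$ of degree at most $r$ is a multiple of $y$. Hence
\begin{equation}\label{rep}
p=m_r(p)\,y+\sum_{n>r}p_n\Pi(\lambda_n)w^n\qquad(p\in\mathcal N).
\end{equation}

\textit{Step 2: a family of errors.} Let $\Theta$ be the set of $\theta$ with $\|\theta\|_\infty\le\varepsilon$ whose closed-loop trajectory satisfies $\theta(t)\ip z{u(t)}\ge-b$ almost everywhere. It contains $0$. After any time $t$, an element of $\Theta$ can be continued within $\Theta$ in two ways:

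(a) by $\theta=0$;

(b) by a signal with $|\theta|=\varepsilon$.

Causality gives (a). For (b), note that $z$ is an $L^2$-limit of cosine polynomials with $m_0=0$. By \eqref{ode} and the uniform bound on $u$, the functions $\ip z{u(\cdot)}$ are uniformly equicontinuous. Choose a sampling period over which they vary by at most $b$. On each period, take $\theta=\pm\varepsilon$ according to the sign of $\ip zu$ at its start. Causality makes this recursion well defined.

Define the seminorm $Y$ and the number $M$ by
\[
Y(p)=\sup_{\theta\in\Theta,\ t\ge0}|\ip p{u(t)}|,\qquad M=\sup_{p\in\mathcal N,\ |p|\le1}Y(p).
\]
Both are finite. Also $M\ge c$, since $Y(y)\ge|\ip y1|=1/|\Pi'(\lambda_0)|$.

Use continuation (a) and integrate \eqref{ode} backwards from infinity. This gives
\begin{equation}\label{diss}
Y(p)\le Y(Ap)/\mu\qquad\text{if }m_0(p)=0 .
\end{equation}
For $r<n\le N$ it also gives, along that continuation,
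\begin{equation}\label{back}
\ip{w^n}{u(t)}=-\int_0^\infty e^{-(\mu+\lambda_n)t'}\ip y{u(t+t')}\,dt' .
\end{equation}

\textit{Step 3: the weight $\phi$ is exponentially small.} Let $p$ be $\phi$ or $A\phi$. Then $m_r(p)=0$ and $p$ has degree at most $N$. By \eqref{rep}, \eqref{back}, the Cauchy--Schwarz inequality and Plancherel's theorem,
\begin{align*}
Y(p)&\le Y(y)\int_0^\infty e^{-t}\Big|\sum_{n>r}p_n\Pi(\lambda_n)e^{-(a+\lambda_n)t}\Big|dt\\
&\le Y(y)\,\|\Pi G_p\|_{L^2(\Gamma)}\le bN^CM .
\end{align*}
Integrate \eqref{ode} with $p=\phi$ over $[t,t+1]$. Since $|m_{r-1}(T\phi)|\ge c$, this bounds $|\int_t^{t+1}\theta\ip zu|$ by $bN^CM$. The integrand is at least $-b$, so
\begin{equation}\label{pump}
\int_t^{t+1}|\theta\ip zu|\le bN^{C_0}M\qquad(\theta\in\Theta,\ t\ge0).
\end{equation}
The constant $C_0$ does not depend on $\varepsilon$. Take $C_1=C_0+1$.

Let $E$ be the supremum of $\int_t^{t+1}|\theta\ip{Tp}u|$ over $\theta\in\Theta$, $t\ge0$ and $p\in\mathcal N$ with $|p|\le1$. By \eqref{split} and \eqref{pump},
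\[
E\le(b+\varepsilon)N^CM=o(M).
\]

\textit{Step 4: $y$ dominates the other weights.} For $r<n\le N$, \eqref{back} gives $Y(w^n)\le Y(y)$. For $n>N$ we have $\mu+\lambda_n\le-1$ and $|\ip{w^n}1|\le CY(y)$. Forward integration of \eqref{ode} then gives $Y(w^n)\le C(Y(y)+E)$. By \eqref{rep}, $M\le C(Y(y)+E)$. Hence, for large $N$,
\begin{equation}\label{MY}
M\le CY(y).
\end{equation}

Next, $g=z-Ay$ lies in $\mathcal N$, and we claim that $Y(g)\le CM$. Put $i_0=j+6$. Write $g=g^1+g^2$, where $g^1$ has degree less than $i_0$ and $m_i(g^1)=m_i(g)$ for $i<i_0$. This is a fixed invertible Vandermonde system. By \eqref{z}, $g^1\in\mathcal N$ has $|g^1|\le C$. Also $A^{i_0-r}g^2\in\mathcal N$. By \eqref{diss} and \eqref{z},
\begin{align*}
Y(g^2)&\le\mu^{r-i_0}|A^{i_0-r}g^2|\,M\\
&\le CN^{4-2i_0}N^{i_0+j+3/2}M\le CM .
\end{align*}
This proves the claim.

\textit{Step 5: conclusion.} By \eqref{ode},
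\[
\tfrac d{dt}\ip yu=\mu\ip yu+\ip zu-\ip gu+\theta\ip{Ty}u .
\]
Take any $\theta\in\Theta$ and any $t$, and use continuation (b). Then \eqref{pump} gives $\int_t^{t+1}|\ip zu|\le M/N$. Integrating backwards from $t+1$,
\[
|\ip y{u(t)}|\le e^{-\mu}Y(y)+\frac MN+\frac{CM}\mu+CE .
\]
Taking the supremum and using \eqref{MY}, we get $Y(y)\le o(1)\,Y(y)$. This contradicts $0<Y(y)<\infty$. \hfill\rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{T3}}
Let $N$ be the least integer with $a\ge\mu+10$. Let $W$ be the positive definite Cauchy matrix $W_{nm}=(2a+\lambda_n+\lambda_m)^{-1}$, $n,m\le N$. Then $\|W\|\le\operatorname{tr}W\le1$. Cauchy's formula for the inverse and Lemma \ref{L1} give
\[
\|W^{-1}\|\le\operatorname{tr}W^{-1}=\sum_{n\le N}\frac{(\operatorname{Res}_{\lambda_n}U)^2}{2(a+\lambda_n)}\le Cb^{-2}.
\]
Define the symmetric operator $Q$ by
\[
\ip{Qp}p=\sum_{n,m\le N}W_{nm}p_np_m+\sum_{n>N}h_np_n^2 .
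\]
It has the mapping properties required in Proposition \ref{P}.

Let $p\in H^2_N$ with $p(1)=0$, so that $\sum_{n\le N}p_n=-\sum_{n>N}p_n$. Then
\[
\ip{Qp}{(A+a)p}=\frac12\Big(\sum_{n>N}p_n\Big)^2-\sum_{n>N}h_n|a+\lambda_n|p_n^2 .
\]
The square is at most $\sum_{n>N}h_np_n^2$. For $n>N$ we have $|a+\lambda_n|\ge\max(1,ch_n/N)$. Hence $\ip{Qp}{(A+\mu+9)p}\le-\mathcal E$, where
\[
\mathcal E=\sum_{n,m\le N}W_{nm}p_np_m+\frac cN\sum_{n>N}h_n^2p_n^2 .
\]
Moreover, $\|Qp\|^2\le CN\mathcal E$ and $\|p\|^2\le Cb^{-2}\mathcal E$. Thus $|\ip{Qp}{\Delta^*p}|\le\mathcal E/2$ whenever $\|\Delta\|\le cb/\sqrt N$. For fixed $N$, $\mathcal E$ is equivalent to $\|p\|_{H^2}^2$. So \eqref{cert} holds with $\delta=1$ and $P=\kappa\mathcal K+\mu+\Delta$. Lemma \ref{L1} and Proposition \ref{P} finish the proof. \hfill\rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{T4}}
Notation here is independent of the previous subsections. Write $z=\xi+i\eta$. Integrals over plane sets are taken with respect to area. Let $L\ge16R$ be a large parameter. Constants $C,c$ may depend on $R$ and $\delta$, and they depend on $L$ only when so marked.

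\textit{Step 1: a weight on the plane.} Put $\ell=1/(8L)$, and define $\Lambda$ by $\ell\log(\Lambda/L)=1-1/L$. For $\xi\ge0$, let
\[
g(z)=\frac zL+\ell\int_L^\Lambda\frac{z^2}{z+r}\,\frac{dr}r .
\]
Then $|g(z)-z|\le C_L$ and
\[
g'(z)=\frac1L+\ell\int_L^\Lambda\Big(1-\frac{r^2}{(z+r)^2}\Big)\frac{dr}r .
\]
The integrand is at most $2|z|/r$ in modulus, and it is within $r^2/|z|^2$ of $1$. Splitting the integral at $r=|z|$ gives the first of the bounds
\begin{equation}\label{g}
\operatorname{dist}\big(g'(z),[\tfrac1L,1]\big)\le3\ell,\qquad|g'(z)|\le\frac{L+|z|}{L^2},
\end{equation}
and the second is immediate. Define
\[
\Phi(z)=\re g\big(|\xi|+i\min(|\eta|,2|\xi|)\big)+3\log(1+|\xi|/L).
\]
For $\xi>0$, the gradient of the first term is almost everywhere within $7\ell$ of $[1/L,1]\times\{0\}$. That term is therefore nonnegative. It is also at least $|\xi|-C_L$. Moreover, $\Phi\le C$ for $|\xi|\le L$. In the right half-plane,
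\begin{equation}\label{shift}
\Phi(z+\zeta)-\Phi(z)\le(\re\zeta)_++4|\zeta|/L .
\end{equation}

For $p\in L^2(0,1)$, put
\begin{gather*}
\hat p(z)=\int_0^1pe^{zx}dx,\qquad F_p(z)=\int_0^1p\cosh(zx)\,dx,\\
\|p\|_*^2=\int_{\xi>0}|\hat p|^2e^{-2\Phi}.
\end{gather*}
Plancherel's theorem on vertical lines gives
\begin{equation}\label{norm}
\begin{gathered}
cL\|p\|^2\le\|p\|_*^2\le C_L\|p\|^2,\\
\|p\|_*^2\asymp\int_{\mathbb C}|F_p|^2e^{-2\Phi}.
\end{gathered}
\end{equation}
For the equivalence, use $2F_p(z)=\hat p(z)+\hat p(-z)$. The term $\hat p(-z)$ contributes at most $CL\|p\|^2$ on $\xi>0$, and both sides are at least $cL\|p\|^2$.

\textit{Step 2: the coefficients are bounded uniformly in $L$.} Multiplication by $e^{\zeta x}$ translates $\hat p$ by $\zeta$. Use \eqref{shift} where $\re(z+\zeta)>0$, and Plancherel's theorem on the remaining strip, whose width is at most $|\zeta|$. This gives
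\[
\|e^{\zeta x}p\|_*\le C(1+|\zeta|)\,e^{(\re\zeta)_++4|\zeta|/L}\|p\|_* .
\]
Let $w$ lie at distance $1/(2R)$ from $[0,1]$. Choose $|\zeta|=1$ with $\re(\zeta(w-x))\ge1/(2R)$ on $[0,1]$. Then $\re(\zeta w)-(\re\zeta)_+\ge1/(2R)$, and
\[
(w-x)^{-1}=\zeta\int_0^\infty e^{-t\zeta w}e^{t\zeta x}\,dt .
\]
Since $4/L\le1/(4R)$, multiplication by $(w-x)^{-1}$ has $*$-norm at most $C$. By Cauchy's integral formula, so does multiplication by $c(\cdot,t)$ for every $c\in\mathcal A_R$.

Let $If(x)=\int_0^xf$. The transform of $I^*p$ is $(\hat p(z)-\hat p(0))/z$. Splitting at $|z|=\varrho\ge1$ and using \eqref{norm},
\[
\|I^*p\|_*\le C\big(\varrho^{-1/2}+\varrho e^\varrho L^{-1/2}\big)\|p\|_* .
\]
So the $*$-norm of $I^*$ tends to zero as $L\to\infty$.

The elliptic equation and $v_x(0)=0$ amount to the Volterra equation $v=v(0)+I^2(\gamma v-\beta u)$. Its solution is
\[
v=v(0)\,(1-I^2\gamma)^{-1}1-(1-I^2\gamma)^{-1}I^2\beta u .
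\]
The two terms are bounded in $H^2$ by $C|v(0)|$ and $C\|u\|$. For large $k_2$, the condition $v_x(1)=-k_2v(0)$ therefore determines $v(0)$ uniquely, with $|v(0)|\le C\|u\|/k_2$. In particular, $\|v\|_{H^2}\le C\|u\|$.

The plant becomes $u_t=u_{xx}+P(t)u$, where $\|P-P_0\|_{\mathcal L(L^2)}\le C/k_2$ and
\[
P_0^*=-\rho-\beta I^{*2}(1-\gamma I^{*2})^{-1}\alpha .
\]
For large $L$, a Neumann series gives
\begin{equation}\label{P0}
\|P_0^*p\|_*\le C\|p\|_* .
\end{equation}

\textit{Step 3: the stable region controls the norm.} Let $S=\{|\eta|\ge2|\xi|+L\}$. On $S$ we have $|z|\ge L$ and $\re z^2\le-\frac35|z|^2$. Let $p\in H^2_N$ with $p(1)=0$, so that $F_{p''}=z^2F_p$. Put
\[
\mathcal D=\int_S|z|^4|F_p|^2e^{-2\Phi}<\infty .
\]
We claim that
\begin{equation}\label{poinc}
\|p\|_*^2\le CL^{-2}\mathcal D,\qquad\|p\|_{H^2}^2\le C_L\mathcal D .
\end{equation}

Let $\Omega=\{|\eta|<2|\xi|+2L\}$. The function $w=\sqrt{z^2+9L^2}$ is even and holomorphic near $\overline\Omega$, with $\re w>0$. For $\xi\ge0$, the points $w$ and $z$ lie in the same closed quadrant. Hence
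\[
|w-z|=\frac{9L^2}{|w+z|}\le\frac{CL^2}{L+|z|}.
\]
By \eqref{g}, $|g(w)-g(z)|\le C$. On $\overline\Omega\cap\{\xi\ge0\}$, $\re g(z)$ differs from the first term of $\Phi$ by at most $6\ell L$. Also $|w+L|\asymp L+|z|\asymp L+|\xi|$ on $\overline\Omega$. So the holomorphic function $H=L^3F_pe^{-g(w)}/(w+L)$ satisfies
\[
|H|\asymp(L+|z|)^2|F_p|e^{-\Phi}\quad\text{on }\overline\Omega .
\]
It tends to zero at infinity, because $|F_p|\le e^{|\xi|}\|p\|$.

Unit discs centred on $\partial\Omega$ lie in $S$, and $\Phi$ is Lipschitz uniformly in $L$. The mean value inequality for $F_p$ thus gives $|H|^2\le C\mathcal D$ on $\partial\Omega$. By the maximum principle, this holds in $\Omega$. Therefore
\[
\int_\Omega|F_p|^2e^{-2\Phi}\le C\mathcal D\int_{\mathbb C}(L+|z|)^{-4}\le CL^{-2}\mathcal D .
\]
The integral over $S$ is at most $L^{-4}\mathcal D$. With \eqref{norm}, this proves the first bound in \eqref{poinc}. Plancherel's theorem on $|\xi|\le1$ gives $\|p''\|^2\le C\mathcal D+C_L\|p\|^2$, which proves the second.

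\textit{Step 4: construction of $Q$.} On $S$, $\Phi$ equals a function $\Phi_S(\xi)$. Write $\int_S=\int_{\mathbb C}-\int_{\mathbb C\setminus S}$, with the weight $e^{-2\Phi_S}$ in both terms. For real $f,p\in H^1$ vanishing at $1$, Plancherel's theorem gives
\begin{equation}\label{form}
\int_S|z|^2F_f\overline{F_p}\,e^{-2\Phi}=\int_0^1a_0f'p'\,dx-\ip{\mathcal Cf}p .
\end{equation}
Here $a_0(x)=\pi\int_{\mathbb R}\cosh(2\xi x)e^{-2\Phi_S}d\xi$ is positive and of class $C^1$. The operator $\mathcal C$ is symmetric with bounded kernel. Both facts follow from $e^{2|\xi|-2\Phi_S}\le C_L(1+|\xi|)^{-6}$.

Let $Q_0$ be the operator defined on $H^1$ by the right side of \eqref{form}. For $p$ as in Step 3, density shows that $\ip{Q_0p}f$ equals the left side for all $f\in L^2$. By \eqref{norm}, \eqref{P0} and \eqref{poinc},
\begin{align*}
\ip{Q_0p}{p''+P_0^*p+9\delta p}&\le-\tfrac35\mathcal D+C\mathcal D^{1/2}\|p\|_*\\
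&\le-(\tfrac35-C/L)\,\mathcal D .
\end{align*}
Fix $L$ large. The right side is then at most $-c_L\|p\|_{H^2}^2$.

On $\{p(1)=0\}$, the form of $Q_0$ is positive definite and is a compact perturbation of a coercive form. It is therefore coercive there. So $\ip{Q_0p}p+Mp(1)^2$ is coercive on $H^1$ for some $M>0$. Put
\[
Q=Q_0+M\epsilon^{-1}\mathbf 1_{[1-\epsilon,1]} .
\]
Since $|\epsilon^{-1}\int_{1-\epsilon}^1p^2-p(1)^2|\le C\sqrt\epsilon\,\|p\|_{H^1}^2$, the operator $Q$ is coercive for small $\epsilon$. By elliptic regularity it maps $H^2_N$ isomorphically onto $L^2$. If $p(1)=p'(1)=0$, then $\|(Q-Q_0)p\|\le M\epsilon\|p''\|$. Hence \eqref{cert} holds for small $\epsilon$ and large $k_2$, and Proposition \ref{P} applies. \hfill\rule{0.5em}{0.5em}

\subsection{Proof of Proposition \ref{P}}
First, $\psi(1)=\ip{Q\psi}\psi>0$. The left side of \eqref{cert} is a bounded quadratic form on $H^2_N$, uniformly in $P$. Split $p=(p-p(1))+p(1)$ and use Young's inequality. For large $k$ and all $p\in H^2_N$,
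\begin{equation}\label{fins}
\ip{Qp}{p''+P^*p+9\delta p}\le k\,p(1)^2 .
\end{equation}

\textit{Existence.} As in \citet{LL}, replace the sign by a saturation of slope $n$. The resulting Lipschitz problem has a global solution. The energy estimate bounds it in $L^2(0,t;H^1)\cap H^1(0,t;(H^1)^*)$, uniformly in $n$. By the Aubin--Lions lemma, a subsequence converges in $L^2_{\rm loc}(L^2)$, with the sliding variables converging almost everywhere. Any weak-$*$ limit of the saturations then belongs to $\operatorname{Sign}(s)$ almost everywhere. So the limit solves the closed loop.

\textit{Uniqueness and decay.} Let $\|\cdot\|_r$ denote the graph norm of $(1-\partial_{xx})^{r/2}$ with Neumann conditions, extended by duality to $r<0$. Put $p=Q^{-1}u\in H^2_N$. Then $s=p(1)$ and $V=\ip up\asymp\|u\|_{-1}^2$. By \eqref{fins},
\begin{align*}
\tfrac12\dot V&=\ip{Qp}{p''+P^*p}+(\omega+d)s\\
&\le-9\delta V-(K-\|d\|_\infty)|s| .
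\end{align*}
Thus $\|u(t)\|_{-1}\le Ce^{-9\delta t}\|u(0)\|$. Since $\operatorname{Sign}$ is monotone, the difference of two solutions also satisfies $\dot V\le-18\delta V$. This gives uniqueness.

The energy estimate and $\|u\|^2\le\|u\|_1\|u\|_{-1}$ give
\[
\tfrac d{dt}\|u\|^2\le-c\|u\|^2+C\|u\|_{-1}^2+CK^2 .
\]
So $\|u\|$ and $|\omega+d|$ are at most $CZ$, where $Z=\|u(0)\|+K$.

Write $u=e^{t(\partial_{xx}-9\delta)}u(0)+w$. The forcing of $w$ is $(P+9\delta)u+B(\omega+d)$, which is at most $CZ$ in the norm $\|\cdot\|_{-5/8}$. Analytic smoothing gives $\|w\|_{5/4}\le CZ$. By interpolation,
\[
\|w\|_1\le\|w\|_{-1}^{1/9}\|w\|_{5/4}^{8/9}\le Ce^{-\delta t}\|u(0)\|^{1/9}Z^{8/9}.
\]
This proves the required decay. It also gives $\|u(t)\|_1\le CZe^{-\delta t}$ for $t\ge1$.

\textit{Reaching.} Testing the equation with $\psi$,
\[
\dot s=\psi(1)(\omega+d)+\mathcal R,\qquad\mathcal R=-\ip{\psi'}{u_x}+\ip\psi{Pu}.
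\]
For $t\ge1$ we have $|\mathcal R|+|s|\le CZe^{-\delta t}$. Put $\eta_0=\frac12\psi(1)(K-\|d\|_\infty)$. Once this bound is below $\eta_0$, we have $\frac d{dt}|s|\le-\eta_0$ almost everywhere on $\{s\ne0\}$. So $s$ vanishes within one more time unit and stays zero. \hfill\rule{0.5em}{0.5em}

\section{Example}
Take the coupling simulated by \citet{LL}, namely $\gamma=\frac14$ and $\alpha\beta=\frac18$. It satisfies (H). Let the reaction term be $(\mu+\theta(t)\cos\pi x)u$ with $|\theta|\le\varepsilon$.

By Theorems \ref{T2} and \ref{T3}, the supremum of the values $\mu$ that one input can stabilize uniformly in $\theta$ is asymptotic to
\[
c_*^{-2}\log^2(1/\varepsilon)\approx1.588\log^2(1/\varepsilon)\qquad(\varepsilon\to0).
\]
The plant has about $\sqrt\mu/\pi$ unstable modes. Up to polynomial factors, each of them divides the tolerable error by $(1+\sqrt2)^{2\sqrt2}\approx12.1$. If the coupling is removed, or the second input is added, Theorem \ref{T4} handles every pair $(\mu,\varepsilon)$. These statements follow from the theorems; no simulation is reported.

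\section{Conclusions}
With one boundary input, sliding mode control does not escape the Fredholm term of a parabolic--elliptic system. For constant nominal coefficients and simple spectrum, a fixed linear surface needs the coupling to an accuracy of $e^{-c_*\sqrt\mu}$, up to powers of $\mu$. For the time-varying errors of Theorem \ref{T2}, no causal controller improves this exponent. With a second input, a fixed surface works for any given bounded family of spatially analytic coefficients. The one-input bounds are asymptotic in $\mu$, and the powers of $\mu$ are not determined. The two-input gains can be very large, and their sensitivity to measurement noise is not studied here.

\end{document}
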